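# Approximating the q-Route Bound for Metric Vehicle Routing by Multistars of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multistar inequalities for the symmetric capacitated vehicle routing problem are the projection of a single flow, which records the mean load on every edge. We investigate the relaxation that records the first $p$ moments of the load, and compare it with the q-route bound for metric distances and a free number of vehicles. For unit demands its worst relative error, taken over all capacities and numbers of customers, is $\Theta(1/p)$. For arbitrary demands we give a linear relaxation with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ variables per edge whose value is at least $1/(1+\varepsilon)$ times the q-route bound for vehicles enlarged by the factor $1+\varepsilon$. Conserving $o(1/\varepsilon)$ functions of the load cannot give this guarantee.

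## 1 Introduction

Linear relaxations of the capacitated vehicle routing problem (CVRP) usually account for the load of a vehicle in one of two ways. Flow formulations attach to each edge a number, the mean load. The q-route relaxation [CMT81], on which Branch and Cut and Price algorithms were built [FLL⁺06], keeps the whole distribution of the load. Written out as a capacity-indexed formulation [PPU08], it has $O(C|E|)$ variables for capacity $C$ and edge set $E$.

The flow formulation projects onto the multistar inequalities [Gou95]. Blasum and Hochstättler [BH02] separate these by a minimum cut in the undirected case and derive a compact linear program from their network. Its size does not depend on $C$, but their experiments show considerable gaps. We ask how much can be gained by giving each edge a few more flow variables. Does a constant number of them suffice to approach the q-route bound, however long the routes are?

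The obvious way to compress the load is to round the demands. The rounding errors add up along a route, so an overload of at most $\varepsilon C$ on routes with $r$ visits calls for about $r/\varepsilon$ load values. For unit demands nothing is saved.

Comparisons of the standard formulations can be found in [LS06], and stronger multi-commodity and pseudo-polynomial relaxations in [LS15, LS19]. The $p$-step formulations [DMS20] interpolate between edges and routes by using paths with $p$ arcs as variables. Yarkony et al. [YHK⁺26] recover arc-flow bounds from aggregated networks, which are refined for the given objective until the bound is attained. To our knowledge, no formulation with a bounded number of variables per edge was known to come arbitrarily close to the q-route bound.

In Section 3 we introduce a relaxation $MS_p$ in which the first $p$ moments of the load are conserved at every customer. Its first level is the multistar polytope. All our estimates concern metric distances and a free number of vehicles. In Section 4 we prove that for unit demands $MS_p$ attains a fraction $1-O(1/p)$ of the q-route bound, with an absolute constant. Although the distribution of the load may be falsified at every customer, the errors do not accumulate.

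In Section 5 we treat arbitrary demands. Here $p=O(\varepsilon^{-1}\log\varepsilon^{-1})$ moments suffice to obtain a fractional q-route solution that exceeds cost and capacity by a factor of at most $1+\varepsilon$. The rounding preserves capacity constraints, setbased multistars and pathbin inequalities. We then give a linear program with $O(p)$ variables per edge and the same guarantee, and extend it to ng-routes. Section 6 shows that the rate of Section 4 is exact, and that the one of Section 5 is optimal up to the logarithm for every choice of conserved functions. The results are theoretical, and we have not optimized the constants.

Several tools come from elsewhere. Relaxing a dynamic program by polynomial test functions is the idea of [SS85] and [LHPT08], and moments of path costs appear in relaxations of shortest path problems [NI26]. We use Jackson kernels [DL93], the bell-shaped kernels of monotone approximation (cf. [LZ68]), and tour partitioning [HR85, AG87]. The use of measures with matching moments for lower bounds is familiar from statistics [CL11].

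## 2 Basic Definitions

An instance consists of a set $V_0$ of customers, a depot $v_0$, an integer capacity $C$, integer demands $1\le d_v\le C$, and distances $c_{ij}\ge0$ on the complete graph $G=(V,E)$, where $V=V_0\cup\{v_0\}$. In subscripts we write $0$ for the depot, and $d_0:=0$. The instance is *metric* if $c$ satisfies the triangle inequality. The number of vehicles is not prescribed. The edges leaving a set $S$ are denoted by $\delta(S)$, and those inside it by $\gamma(S)$.

A *route* is a closed walk that passes through the depot exactly once. A *circuit* is a closed walk that avoids it. In both, consecutive nodes are distinct, but customers may be repeated. Each occurrence of a customer is a *visit*. A route whose visits have total demand at most $C'$ is a *q-route of capacity $C'$*. Subwalks of the form $v,u,v$ are allowed.

Let $\chi^R$ count how often $R$ uses each edge. In a combination $\sum_R\lambda_R\chi^R$ with $\lambda\geq0$, every visit of $R$ has *weight* $\lambda_R$. The polytope $Q(C')$ consists of the combinations of q-routes of capacity $C'$ in which the visits to each customer have total weight one. We put
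$$z_Q(C'):=\min\{c^Tx: x\in Q(C')\}$$
and call $z_Q:=z_Q(C)$ the *q-route bound*.

The multistar inequalities are
$$x(\delta(S))\ \ge\ \frac2C\Big(d(S)+\sum_{i\in S,\ j\notin S}d_jx_{ij}\Big)\qquad\forall S\subseteq V_0. \tag{1}$$
In a metric instance $c_{ij}\ge|c_{0i}-c_{0j}|$. Integrating (1) over the sets $\{v:c_{0v}>t\}$, $t\ge0$, therefore gives the radial bound
$$c^Tx\ \ge\ \frac2C\sum_{v\in V_0}d_vc_{0v} \tag{2}$$
for every $x\geq 0$ satisfying (1).

Deleting $u$ from $v,u,v$ does not leave a q-route. The following fact therefore needs a proof.

**Lemma 2.1.** *In a metric instance with unit demands, a combination of q-routes of capacity $C$ that visits every customer with weight at least one costs at least $z_Q$.*

*Proof.* Among the cheapest such combinations, choose one that minimizes the total weight of all visits. Suppose that a customer $u$ has weight greater than one. Each of the following changes, applied to a sufficiently small weight, contradicts our choice.

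If some visit to $u$ has two different neighbors, or is the only visit of its route, delete it. Otherwise every visit to $u$ lies in a subwalk $v,u,v$ with $v\in V_0$. If such a $v$ also has weight greater than one, replace $v,u,v$ by $v$.

In the remaining case two different customers $v,v'$ occur in this role, since a single one would have at least the weight of $u$. Replace $v,u,v$ by $v,v',v$ and, on a separate portion of equal weight, replace $v',u,v'$ by $v'$. Only the weight of $u$ changes, and the cost does not increase because $c_{vv'}\le c_{uv}+c_{uv'}$. □

## 3 Multistars of Higher Order

### 3.1 Formulation

Orient the routes, and let the load on an arc be the demand served so far. For every ordered pair $(i,j)$ of distinct nodes we introduce a nonnegative measure $\mu_{ij}$ on the interval $[d_i,C-d_j]$. It is zero if the interval is empty. For $p\ge1$, let $MS_p$ be the set of all $x\in\mathbb R^E$ for which there are such measures with
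$$x(\delta(v))=2\qquad\forall v\in V_0, \tag{3}$$
$$x_{ij}=\int d\mu_{ij}+\int d\mu_{ji}\qquad\forall ij\in E, \tag{4}$$
$$\sum_i\int f(q+d_v)\,d\mu_{iv}(q)=\sum_j\int f(q)\,d\mu_{vj}(q)\qquad\forall v\in V_0, \tag{5}$$
where (5) is required for all polynomials $f$ of degree at most $p$. Taking $f=1$ shows that mass one enters and leaves every customer.

Only the moments $y^r_{ij}=\int q^r\,d\mu_{ij}$, $r=0,\dots,p$, occur in these constraints, so the measures may be assumed to have finite support. The moment vectors of measures on an interval are described by two linear matrix inequalities of order at most $\lfloor p/2\rfloor+1$ [KS66]. Thus $MS_p$ is the projection of a semidefinite program with $p+1$ variables per arc.

The actual loads of q-routes satisfy (5) for every $f$. Hence
$$MS_1\supseteq MS_2\supseteq\dots\supseteq Q(C).$$
We write $z_p:=\min\{c^Tx:x\in MS_p\}$. The next lemma is the known projection result [Gou95, BH02] in our notation.

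**Lemma 3.1.** *$MS_1$ consists of the vectors $x\geq0$ that satisfy* (1) *and* (3) *and vanish on all edges with $d_i+d_j>C$.*

*Proof.* Summing (5) for $f(q)=q$ over $S$ and using $d_iy^0_{ij}\le y^1_{ij}\le(C-d_j)y^0_{ij}$ gives (1). Conversely, put $y^0_{ij}=x_{ij}/2$. By Hoffman's circulation theorem a suitable flow $y^1$ exists if, for all $S\subseteq V_0$,
$$\frac12\sum_{i\in S,\,j\notin S}(2d_i-C)x_{ij}\ \le\ d(S)\ \le\ \frac12\sum_{i\in S,\,j\notin S}(C-2d_j)x_{ij}.$$
The right inequality is (1). The left one follows from (3) and $2d_i-C\le d_i$. □

The polytope $CVRP_{MS}$ of [BH02], after the preprocessing used there, is obtained from $MS_1$ by fixing the degree of the depot and adding the bounds $x_e\le1$ on $\gamma(V_0)$.

### 3.2 Decomposition

The measures $\mu_{ij}$ need not form a flow in the capacity-indexed network. We replace the load by a random reading of it, whose distribution is conserved exactly.

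**Definition 3.2.** *A* gauge *of degree $p$ and range $C'$ is a family of integer random variables $Y_q\in[0,C']$, $q\in[0,C]$, on a common probability space, such that $Y_q$ is nondecreasing in $q$ and $\Pr(Y_q=a)$ is a polynomial in $q$ of degree at most $p$ for every $a$. It has* failure $\eta$ *if*
$$\Pr(Y_{q+d_v}-Y_q<d_v)\le\eta\qquad\forall v\in V_0,\ q\in[0,C-d_v].$$

**Lemma 3.3.** *Suppose that such a gauge exists. Then every $x\in MS_p$ is a nonnegative combination of routes and circuits whose visits can be marked* regular *or* irregular *so that the following hold.*

1. *The regular visits of each route have total demand at most $C'$. Circuits have no regular visits.*
2. *For each customer $v$, the irregular visits to $v$ have weight at most $\eta$. So do the irregular visits that directly follow a visit to $v$.*

*Proof.* Consider a network with nodes $(v,a)$ for $v\in V$ and integers $0\le a\le C'$. Each depot node is split into a source and a sink. From $(i,a)$ to $(j,b)$ send the amount
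$$\int\Pr(Y_q=a,\ Y_{q+d_j}=b)\,d\mu_{ij}(q).$$
For a customer $v$, the inflow and the outflow of $(v,b)$ are the two sides of (5) for the polynomial $f(q)=\Pr(Y_q=b)$. So we have a flow, and we decompose it into paths and cycles. These project to routes and circuits of $G$, whose weighted sum is $x$ by (4).

Call the visit to $j$ made by a step from $(i,a)$ to $(j,b)$ regular if $b-a\ge d_j$. Every step with positive flow has $b\ge a$, which gives the first claim. On each arc of $G$ that enters a customer, the irregular steps carry at most the fraction $\eta$ of the mass. Summing over the arcs entering $v$, or over those leaving $v$, gives the second claim. □

## 4 Unit Demands

### 4.1 Construction of a gauge

We need a gauge that remains in $[0,C]$ and advances at almost unit speed for every $q$, including those near $0$ and $C$. We obtain it by smoothing in the angle $\theta$ defined by $q=C(1-\cos\theta)/2$, and then stretching the scale slightly near both ends.

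**Lemma 4.1.** *For unit demands and all $p\ge4$ there is a gauge of degree $p$, range $C$ and failure $O(1/p)$, with an absolute constant.*

*Proof.* All implied constants in this proof are absolute.

*The kernel.* Put $N=\lfloor p/4\rfloor$ and $w=1/N$. Let $T_N$ be the Chebyshev polynomial and $\varrho=\cosh(w\operatorname{arcosh}2)$. Then $T_N(\varrho)=2$, and
$$\varrho-\cos\xi=\Theta\big((w+|\xi|)^2\big)\qquad(|\xi|\le\pi). \tag{6}$$
The function
$$\Phi(s):=\int_{-1}^s\Big(\frac{2-T_N(r)}{\varrho-r}\Big)^4dr$$
is a polynomial of degree $4N-3\le p$. On $[-1,1]$ we have $1\le2-T_N\le3$, and therefore
$$0\le\Phi(s)\le27(\varrho-s)^{-3},\qquad\Phi'(s)\ge(\varrho-s)^{-4}. \tag{7}$$
Let $K(\xi)$ be the multiple of $\Phi(\cos\xi)$ with integral one over $[-\pi,\pi]$. For $|\xi|\le w$ we have $\Phi(\cos\xi)\ge\Phi(\cos w)-\Phi(\cos2w)=\Omega(w^{-6})$. The normalizing integral is thus $\Omega(w^{-5})$, and
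$$K(\xi)=O\big(w^5(w+|\xi|)^{-6}\big)\qquad(|\xi|\le\pi). \tag{8}$$

*The gauge.* For $\alpha,\theta\in[0,\pi]$ write $K_\pm=K(\alpha\pm\theta)$. Since $\Phi$ is increasing, $K_-\ge K_+$. The sum $K_-+K_+$ is a probability density in $\alpha\in[0,\pi]$, positive in the interior. It is a polynomial of degree at most $p$ in $\cos\theta$, because
$$\cos l(\alpha-\theta)+\cos l(\alpha+\theta)=2\cos l\alpha\cos l\theta.$$

Let $F(\theta,\alpha)$ be its distribution function. Choose $U$ uniformly in $(0,1)$ and define $\alpha_\theta$ by $F(\theta,\alpha_\theta)=U$. From $\partial F/\partial\theta=K_+-K_-$ we get
$$\frac{d\alpha_\theta}{d\theta}=\frac{K_--K_+}{K_-+K_+}\ge0.$$
Now put
$$h(\alpha):=\sin\alpha+2w(\sin\alpha)^{-3/4},\qquad H:=\int_0^\pi h(\alpha)\,d\alpha=2+O(w).$$
For $q=C(1-\cos\theta)/2$ we define
$$Z_q:=\frac CH\int_0^{\alpha_\theta}h(\alpha)\,d\alpha,\qquad Y_q:=\lfloor Z_q+U'\rfloor,$$
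where $U'$ is uniform in $[0,1)$ and independent of $U$. The probability $\Pr(Y_q=a)$ is the integral of a fixed function of $\alpha$ against $K_-+K_+$. Hence $Y$ is a gauge of degree $p$ and range $C$.

*The failure.* Averaging over $U'$ gives
$$\Pr(Y_{q+1}>Y_q)=\mathbb E\min\{1,Z_{q+1}-Z_q\}\ \ge\ \int_q^{q+1}\mathbb E\min\{1,Z_r'\}\,dr.$$
Fix $0<\theta<\pi$ and put $\sigma=\sin\theta$. At the corresponding load the derivative is
$$Z'=\frac2H\cdot\frac{h(\alpha_\theta)}{\sigma}\cdot\frac{K_--K_+}{K_-+K_+}.$$
As $1\geq 2/H=1-O(w)$, it suffices to prove
$$\int_0^\pi I(\alpha)\,d\alpha=O(w),\qquad I(\alpha):=\Big(K_-+K_+-\frac{h(\alpha)}\sigma(K_--K_+)\Big)^+. \tag{9}$$

For $0<\alpha<\pi$ write $\tau=\sin\alpha$, $t=|\alpha-\theta|$ and $D_\pm=\varrho-\cos(\alpha\pm\theta)$. Then $D_+-D_-=2\sigma\tau$, and (7) gives
$$\Phi(\cos(\alpha-\theta))-\Phi(\cos(\alpha+\theta))\ \ge\ \frac{D_-^{-3}-D_+^{-3}}3\ \ge\ \frac{2\sigma\tau}{D_-D_+^3}.$$
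Together with the upper bound in (7), this yields $2K_+\le27D_-(K_--K_+)/(\sigma\tau)$. Consequently
$$I(\alpha)\ \le\ \frac{K_-}\sigma\Big(\sigma-\tau+\frac{27D_-}\tau-2w\tau^{-3/4}\Big)^+. \tag{10}$$

First consider the $\alpha$ with $27D_->w\tau^{1/4}$. By (6) each of them satisfies $\tau<w^2$ or $w+t=\Omega(w^{3/4})$. We use $I\le2K_-$ and (8). Points of the first kind form a set of measure $O(w^2)$ and contribute $O(w)$ to (9). Points of the second kind contribute $O(w^5w^{-15/4})=O(w)$.

For every other $\alpha$, (10) gives $I(\alpha)\le K_-(\sigma-\tau-w\tau^{-3/4})^+/\sigma$. If this is positive, then $t\ge\sigma-\tau>w\tau^{-3/4}$, and so $1/\sigma<1/\tau<(t/w)^{4/3}$. Thus $I(\alpha)\le K_-\,t^{7/3}w^{-4/3}$. By (8) the integral of this function is $O(w)$, which proves (9). □

### 4.2 The bound

**Theorem 4.2.** *There is an absolute constant $A$ such that, for every metric instance with unit demands and every $p\ge1$,*
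$$\Big(1-\frac Ap\Big)z_Q\ \le\ z_p\ \le\ z_Q.$$

*Proof.* The upper bound follows from $Q(C)\subseteq MS_p$. By enlarging $A$ we may assume that $p\ge4$ and that the failure $\eta$ in Lemma 4.1 is less than $1/2$. Decompose an optimal $x\in MS_p$ by Lemma 3.3.

Discard the circuits and delete all irregular visits from the routes. Where several visits to the same customer have become consecutive, keep only the last one. The nonempty routes that remain are q-routes of capacity $C$, and their total cost is at most $c^Tx$.

Every deleted regular visit was directly followed by an irregular one. Hence each customer retains weight at least $1-2\eta$. Dividing all weights by $1-2\eta$ and applying Lemma 2.1 gives $(1-2\eta)z_Q\le z_p$. □

## 5 General Demands

With arbitrary demands some overload has to be admitted, as Remark 6.3 will show. In return the routes only need to be cut, and no customer has to be skipped. Throughout this section $0<\varepsilon\le1/2$ and
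$$M:=\lceil3/\varepsilon\rceil,\qquad\Delta:=C/M,\qquad\eta:=M^{-2},\qquad m:=\lceil\log_6(8/\eta)\rceil,\qquad p:=32mM+1.$$
Thus $p=O(\varepsilon^{-1}\log\varepsilon^{-1})$.

We call $x'$ an *$\varepsilon$-rounding* of $x$ if
$$x'\in Q((1+\varepsilon)C),\qquad c^Tx'\le(1+\varepsilon)c^Tx,\qquad x'_e\le x_e\quad\forall e\in\gamma(V_0).$$
By the degree equations, $x'(\delta(S))\ge x(\delta(S))$ for all $S\subseteq V_0$. So $x'$ satisfies every capacity constraint, setbased multistar inequality and pathbin inequality of [BH02] that $x$ satisfies. The comparisons below therefore remain true when any family of these inequalities is added to both relaxations.

### 5.1 Cutting routes and circuits

A *stretch* is a sequence of consecutive visits of a route or circuit. It does not pass through the depot, but it may wind around a circuit several times.

**Lemma 5.1.** *In a metric instance, let $x\in MS_1$ be a nonnegative combination of routes and circuits with visits marked regular or irregular. Suppose that*

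1. *the irregular visits to each customer have weight at most $\eta$, and*
2. *in every stretch whose irregular visits have total demand less than $\Delta$, the regular visits have total demand at most $C+2\Delta$.*

*Then $x$ has an $\varepsilon$-rounding.*

*Proof.* By the second condition every circuit has an irregular visit. Traverse each circuit $C$ times and divide its weight by $C$. Its irregular demand is then a positive multiple of $\Delta$.

For each route or circuit, lay out its irregular visits in order as adjacent half-open intervals, a visit to $v$ having length $d_v$. Shift the lattice $\Delta\mathbb Z$ uniformly at random. Whenever the interval of a visit contains a lattice point, replace the subwalk $i,v,j$ around it by $i,v_0,v,v_0,j$, merging consecutive copies of the depot. This happens with probability at most $d_v/\Delta$ and costs at most $4c_{0v}$.

Each resulting route consists of a single visit, or of a stretch with irregular demand less than $\Delta$. Its load is thus at most $C+3\Delta\le(1+\varepsilon)C$. All visits are retained, and no edge between customers is added. Let $x'$ be the expected edge vector. By (2),
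$$c^Tx'-c^Tx\ \le\ \frac{4\eta}\Delta\sum_{v\in V_0}d_vc_{0v}\ \le\ 2\eta M\,c^Tx\ \le\ \varepsilon\,c^Tx.\qquad\square$$

### 5.2 The bound

Put $N=16M+1$ and
$$J(s):=\Big(\frac{T_N(s)}{Ns}\Big)^{2m}.$$
Since $N$ is odd, $J$ is an even polynomial of degree $p-1$, and $|T_N(\sin\varphi)|=|\sin N\varphi|$. Both $J(s)$ and $J(\sin(\pi s/2))$ are therefore at least $(2/\pi)^{2m}$ for $|s|\le1/N$, and at most $(N|s|)^{-2m}$ for $|s|\le1$.

Let $s$ be random in $[-1,1]$, with density proportional to either of these functions, and put $\xi=2Cs$. The event $|\xi|>\Delta/2$ implies $|s|>4/N$, so
$$\Pr(|\xi|>\Delta/2)\ \le\ \frac{(2/N)\,4^{1-2m}}{(2/N)(2/\pi)^{2m}}\ \le\ 4\cdot6^{-m}\ \le\ \frac\eta2. \tag{11}$$

**Theorem 5.2.** *In a metric instance with arbitrary demands, every $x\in MS_p$ has an $\varepsilon$-rounding. In particular,*
$$\frac{z_Q((1+\varepsilon)C)}{1+\varepsilon}\ \le\ z_p\ \le\ z_Q(C).$$

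*Proof.* Use the first density, which is a polynomial on $[-2C,2C]$ in the variable $\xi$. Define
$$Y_q:=\big\lfloor\min\{C+2\Delta,\ \max\{0,\ q+\xi+\Delta\}\}\big\rfloor.$$
For an integer $1\le a\le C+2\Delta$ we have $\Pr(Y_q\ge a)=\Pr(\xi\ge a-q-\Delta)$. The threshold lies in $[-2C,2C]$ for all $q\in[0,C]$, so this probability is a polynomial in $q$ of degree at most $p$.

If $|\xi|\le\Delta$, no truncation occurs and $Y_{q+d_v}-Y_q=d_v$. By (11), $Y$ is a gauge of range $C+2\Delta$ and failure $\eta$. Lemmas 3.3 and 5.1 complete the proof. □

### 5.3 LP Formulation

The semidefinite constraints can be avoided by passing to trigonometric moments. Let $B(r)$ be the multiple of $J(\sin(\pi r/(4C)))$ with integral one over $[-2C,2C]$. It is a nonnegative trigonometric polynomial of period $4C$ and degree $(p-1)/2$.

Put $r_l=4Cl/p$ for $l=0,\dots,p-1$. We introduce variables $u^l_{ij}\ge0$ for each arc and abbreviate
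$$g_{ij}(r):=\sum_lu^l_{ij}B(r-r_l).$$
The constraints are $x\in MS_1$, written with its flow variables, and
$$x_{ij}=\sum_l(u^l_{ij}+u^l_{ji})\qquad\forall ij\in E, \tag{12}$$
$$\sum_ig_{iv}(r_l)=\sum_jg_{vj}(r_l+d_v)\qquad\forall v\in V_0,\ l=0,\dots,p-1, \tag{13}$$
$$\int_{-\Delta}^{C-d_v+\Delta}\sum_ig_{iv}(r)\,dr\ \ge\ 1-\eta\qquad\forall v\in V_0. \tag{14}$$
This is a linear program with $O(p|E|)$ variables and, apart from sign conditions, $O(p|V|+|E|)$ constraints. Its coefficients are in general irrational, and they do not depend on the distances. We denote its projection to the $x$-variables by $LP_\varepsilon$.

**Theorem 5.3.** *$LP_\varepsilon$ contains $Q(C)$. In a metric instance, every $x\in LP_\varepsilon$ has an $\varepsilon$-rounding.*

*Proof.* Consider a point of $Q(C)$. Whenever a q-route of weight $\lambda$ traverses $(i,j)$ with load $q$, add $\lambda(4C/p)B(r_l-q)$ to $u^l_{ij}$ for each $l$. The rectangle rule with $p$ equidistant points integrates trigonometric polynomials of degree at most $p-1$ exactly over a period. So this traversal contributes $\lambda$ to $\sum_lu^l_{ij}$ and $\lambda(B*B)(r-q)$ to $g_{ij}(r)$, where $*$ denotes periodic convolution. This gives (12) and (13). By (11), $B*B$ has mass at least $1-\eta$ in $[-\Delta,\Delta]$. The load on arrival at $v$ lies in $[0,C-d_v]$, so (14) holds as well.

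Now let $x\in LP_\varepsilon$. Trigonometric polynomials of degree at most $(p-1)/2$ that agree at $p$ points of a period are identical. Hence (13) holds with any real $r$ in place of $r_l$.

Take a network with nodes $(v,a)$, $a\in\{0,\dots,4C-1\}$, with the depot nodes split as before. From $(i,a)$ to $(j,(a+d_j)\bmod4C)$ send the amount
$$\int_{a-\Delta}^{a+1-\Delta}g_{ij}(r)\,dr.$$
Flow is conserved at all customer nodes. By (12), a decomposition into paths and cycles represents $x$ by routes and circuits. Mark a visit to $j$ regular if its step starts at a label $a$ with $a+d_j\le C+2\Delta$. Then (14) gives the first condition of Lemma 5.1.

Consider a stretch with irregular demand less than $\Delta$. Every regular visit ends at a label of at most $C+2\Delta$. Until the next regular visit the label stays below $C+3\Delta<4C$. So the label is never reduced modulo $4C$ between the first and the last regular visit, and the regular visits have total demand at most $C+2\Delta$. Lemma 5.1 applies. □

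For unit demands the overload can be removed.

**Corollary 5.4.** *In a metric instance with unit demands,*
$$(1-3\varepsilon)z_Q\ \le\ \min\{c^Tx:x\in LP_\varepsilon\}\ \le\ z_Q.$$

*Proof.* Take an $\varepsilon$-rounding of an optimal point. If one of its routes has $r>C$ visits, then $\varepsilon C\ge1$. Delete from such a route a uniformly random cyclic interval of $r-C$ visits. If two visits to the same customer become consecutive, delete the first of them too. Each visit survives with probability at least $(C-1)/r\ge(1-\varepsilon)/(1+\varepsilon)$. Scale the weights, apply Lemma 2.1, and use $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$. □

The construction also applies to the ng-routes of [BMR11]. Here every customer $v$ has a neighborhood $N_v\ni v$. A route starts with empty memory $\Pi$. It may visit $j$ only if $j\notin\Pi$, and its memory then becomes $(\Pi\cap N_j)\cup\{j\}$.

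**Corollary 5.5.** *Let $|N_v|\le b$ for all $v$. There is a linear program with $O(2^bp|E|)$ variables and constraints for which Theorem 5.3 holds with ng-routes in place of q-routes, both in $Q(C)$ and in the definition of an $\varepsilon$-rounding.*

*Proof.* Place the variables $u^l$ on the arcs of the digraph whose nodes are the depot and the states $(v,\Pi)$ with $v\in\Pi\subseteq N_v$. Impose (13) at every state. In (12) and (14), sum over all copies of the edge or customer. The proof of Theorem 5.3 now gives routes and circuits that lift to this digraph. Each of their stretches remains admissible when started with empty memory, since a smaller memory stays smaller. Hence Lemma 5.1 produces only ng-routes. □

## 6 Lower Bounds

Let $\mathcal F$ be a vector space of functions on $[0,C]$ that contains the constants. We define $MS(\mathcal F)$ like $MS_p$, but require (5) for all $f\in\mathcal F$.

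Both lower bounds use the following construction. Let $\mu^+,\mu^-$ be finitely supported probability measures on $[1,C-2]$ with
$$\int f(a+1)\,d\mu^+(a)=\int f(a+1)\,d\mu^-(a)\qquad\forall f\in\mathcal F. \tag{15}$$
Take $k$ customers of demand one, called *hubs*. The other customers form disjoint paths, called *chains*. For each $a$ there are $\lfloor k\mu^+(a)\rfloor$ *in-chains* of total demand $\lfloor a\rfloor$, and $\lfloor k\mu^-(a)\rfloor$ *out-chains* of total demand $\lfloor C-1-a\rfloor$.

Put $x_e=1$ along each chain. Join one end of it to the depot with value $1$, and the other end to every hub with value $1/k$. An in-chain leaves the depot with load $a-\lfloor a\rfloor$ and reaches the hubs with load $a$. An out-chain leaves the hubs with load $a+1$. The mass lost by rounding the numbers of chains is placed, with the same loads, on arcs between the depot and the hubs.

Now (5) holds on the chains for every $f$, and at the hubs by (15). Thus $x\in MS(\mathcal F)$ and $x(\delta(v_0))=2k$. We will let $k$ tend to infinity and write $O(1)$ for terms bounded independently of $k$. The total value of the edges between depot and hubs is such a term.

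### 6.1 The rate for unit demands

**Theorem 6.1.** *There are absolute constants $A',\beta'>0$ such that, for all $p\ge1$ and $C\ge A'p$, some metric instance with unit demands and capacity $C$ satisfies $z_Q\ge(1+\beta'/p)z_p>0$.*

*Proof.* By Bernstein's theorem [Ber14], the error of best uniform approximation of $|s|$ on $[-1,1]$ by polynomials of degree at most $p$ is at least $\beta/p$, for an absolute constant $\beta>0$. By duality [DL93], this error is the integral of $|s|$ against a signed measure of total variation one that is supported on $p+2$ points and annihilates these polynomials.

Assume $C\ge8$, and put $r=\lfloor C/8\rfloor$ and $t=2r$. Map $[-1,1]$ affinely to $[r,3r]$ and split twice the signed measure into its positive and negative parts. Since $(t-a)^+=(|a-t|-(a-t))/2$, we obtain probability measures that satisfy (15) for all polynomials of degree at most $p$, and
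$$\int(t-a)^+\,d(\mu^--\mu^+)\ \ge\ \frac{\beta r}p. \tag{16}$$

Apply the construction with unit demands. The two measures have the same mean, so the number of customers is $n\le kC$. Let $\Gamma$ be the support graph of $x$ without the edges between depot and hubs. Give its depot edges length $1/2$ and its other edges length $1$, and let $c$ be the shortest path metric. The length of a closed walk in $\Gamma$ is its number of passages through customers. By the degree equations,
$$z_p\le c^Tx\le n+O(1).$$

Put $h=\lceil C/2\rceil$. Let $W$ consist of those customers on out-chains that have at least $h$ customers of their chain on the side of the depot and at least $h-t$ on the side of the hubs. An out-chain with parameter $a$ contains at least $(t-a)^+-3$ customers of $W$.

Set $\omega_v=\max\{1,t/\ell\}$ on an in-chain with $\ell$ customers, and $\omega_v=1$ for all other customers. Then $1\le\omega_v\le2$, and the $\omega$-sum of every chain is at least $t$. A walk in $\Gamma$ from the depot collects an $\omega$-sum of at least $h$ before it first enters $W$. Indeed, it either passes $h$ customers on the depot side, or it traverses a complete chain to a hub and later passes $h-t$ further customers.

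Define prices
$$\pi_v:=1+\tfrac12\mathbf 1_W(v)-\tfrac12(\omega_v-1).$$
We claim that no q-route has a price greater than its length. Expand a q-route into a closed walk in $\Gamma$ of the same length, and let $e$ be the number of additional passages through customers. Let $g$ be the number of visits of the q-route to $W$, and $b$ the sum of $\omega_v-1$ over its visits. Its price minus its length is $(g-b-2e)/2$, so we may assume $g>0$. The passages before the walk first enters $W$ and after it last leaves $W$ have an $\omega$-sum of at least $2h\ge C$. This sum is at most $(C-g)+b+2e$. Hence $g\le b+2e$, which proves the claim.

It follows that $z_Q\ge\sum_v\pi_v$. On an in-chain with parameter $a$, the sum of $\omega_v-1$ is at most $(t-a)^++1$. With (16) we obtain
$$z_Q\ \ge\ n+\frac k2\Big(\frac{\beta r}p-4\Big)-O(1).$$
We have $r\ge C/16$. If $C\ge128p/\beta$, the middle term is therefore at least $\beta kC/(64p)$. Since $n\le kC$, the theorem follows for large $k$. □

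### 6.2 Other functions of the load

**Theorem 6.2.** *Let $p\geq1$ and $C=12(p+4)$, and let $\mathcal F$ contain the constants and have dimension at most $p+1$. Then some metric instance with capacity $C$ satisfies, for all $0\le\varepsilon<1/C$,*
$$z_Q((1+\varepsilon)C)\ >\ (1+\varepsilon)\min\{c^Tx:x\in MS(\mathcal F)\}.$$
*Thus the guarantee of Theorem 5.2 requires $\Omega(1/\varepsilon)$ conserved functions, even if they are chosen in dependence on $C$.*

*Proof.* Choose $p+2$ even integers $a$ with $C/3<a<C/2-1$. For dimension reasons they carry a nonzero signed measure that annihilates $f(a+1)$ for all $f\in\mathcal F$. Its total mass is zero. After scaling, it is a difference $\mu^+-\mu^-$ of probability measures with disjoint supports, and one of their atoms has mass at least $2/(p+2)$. Exchanging the two measures if necessary, we find $t$ with
$$D:=\mu^+([t,C])-\mu^-([t,C])\ \ge\ \frac1{p+2}.$$

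In the construction let each chain be a single customer. Place all customers at one point at distance $1/2$ from the depot. Every route then costs one, and $c^Tx=k$.

A q-route of capacity $C$ has at most two visits outside the hubs, and at most one visit to an out-chain. An in-chain with parameter $a$ fits together with an out-chain with parameter $a'$ only if $a\le a'$, because both numbers are even. Give price $1/2$ to all chains with parameter at least $t$, price $1$ to the remaining out-chains, and price $0$ to all other customers. No q-route has a price above one, so
$$z_Q\ \ge\ k(1+D/2)-O(1). \tag{17}$$
Finally $D/2>1/C$, and $Q((1+\varepsilon)C)=Q(C)$ because loads of q-routes are integers. □

**Remark 6.3.** *The overload in Theorem 5.2 cannot be omitted.* Fix $p$ and let $C$ grow. In the last proof take two of the points to be $a$ and $a+2$, and let all other pairs of points have distance $\Theta(C)$. The weights $1/\prod_{j\ne i}(a_i-a_j)$ of the divided difference annihilate the polynomials of degree at most $p$. At $a$ and $a+2$ they have opposite signs and order $C^{-p}$, while the others have order $C^{-p-1}$. Hence $D$ tends to one for $t=a+2$. By (17), the supremum of $z_Q/z_p$ over metric instances with arbitrary demands is at least $3/2$ for every $p$.
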